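# The Price of Reversibility for Markov Chain Stochastic Gradient Descent Ascent

Claude

*Autonomous unpublished manuscript*

## Abstract

Known risk bounds for Markov chain stochastic gradient descent ascent (MC-SGDA) improve as the chain mixes faster. For non-smooth convex-concave losses and $n$ examples they reach the optimal order $n^{-1/2}$, but only in the weak primal-dual risk. In this paper we study the population duality gap itself and the excess primal risk. For both, we prove that the best worst-case rate over all reversible chains, constant stepsizes and iteration numbers is $\Theta(n^{-2/5})$. Thus no reversible chain is statistically optimal, although some non-reversible chains are. The rate $n^{-2/5}$ is attained by a slowly mixing chain, and slow mixing is necessary: every chain with mixing time at most $n^{1/3}$, including i.i.d. sampling, has best rate $\Theta(n^{-1/3})$. We also determine the risk of every chain, at every stepsize, after $n$ or more mixing times. All rates are sharp up to universal constants.

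## 1 Introduction

Stochastic gradient descent ascent (SGDA) is the basic method for learning problems of minimax form. When the examples sit at the nodes of a network and the model travels between them, the sampled indices form a Markov chain. The usual choices, such as Metropolis walks, are reversible, and they are normally designed to mix as fast as possible.

Wang, Lei, Ying and Zhou [19] began the generalization analysis of this method. For non-smooth convex-concave losses and symmetric transition matrices, they bounded the weak primal-dual (PD) risk by $O(n^{-1/2})$, with a factor that improves with the spectral gap. They concluded that Markov sampling is as good as i.i.d. sampling. However, the weak PD risk only tests the output against an opponent who is fixed before training. Their bound on the excess primal risk, where the opponent sees the trained model, needs smoothness and strong concavity. This leaves two questions. How good is the model that MC-SGDA actually returns, and which chain makes it best?

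**Main contribution:** We answer both questions for Lipschitz convex-concave losses. With the stepsize and iteration number tuned optimally, the worst-case duality gap and excess primal risk are as follows.

| Sampling scheme | Rate | Reference |
|---|---|---|
| i.i.d., or any chain with mixing time at most $n^{1/3}$ | $\Theta(n^{-1/3})$ | Theorem 3 |
| **best reversible chain** | $\Theta(n^{-2/5})$ | **Theorems 4 and 5** |
| best non-reversible chain | $\Theta(n^{-1/2})$ | [13] and Remark 6 |

- Our main result is the middle row. Its lower bound covers every symmetric transition matrix, with no condition on the spectrum. Its upper bound comes from a chain with spectral gap of order $n^{-6/5}$. So reversibility has a polynomial statistical cost, and a slow reversible chain can generalize polynomially better than i.i.d. sampling.

- As a baseline, we determine the risk of long runs. For any chain with mixing time $\tau$, any stepsize $\eta$ and any $T\ge n\tau$, it has order $\min\{1,\,1/(\eta T)+\eta\sqrt T+\sqrt{\eta T/n}\}$.

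- The lower bounds come from one inequality, valid for arbitrary index sequences, which converts reuse of examples into risk. It rests on a converse to the usual stability argument: a process with short steps that obeys the one-step stability inequality can be realized as an SGDA trajectory.

**Organization of the paper:** Subsection 1.1 reviews earlier work and Section 2 fixes the setting. Section 3 treats general chains and Section 4 treats reversible ones. Section 5 concludes. The proofs are in the Appendix.

### 1.1 Related Work

**Generalization of Minimax Learners.** Stability controls the weak PD risk, and it controls stronger risks under strong concavity [6, 10, 21]. The recent analysis of biased SGDA [20] also concerns the weak risk. Ozdaglar et al. [15] proved that $\epsilon$-stability gives a strong generalization error $O(\sqrt\epsilon)$ for smooth losses. We borrow their idea of replacing the best response by a stable substitute. The optimal duality gap is attained by one-pass SGDA [13] and, up to logarithms, by recursive regularization [3]. The latter paper bounds the gap of an expected iterate and then the fluctuation around it. We use that device cluster by cluster.

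**Markov Chain Gradient Methods.** Convergence rates in terms of mixing or hitting times appear in [4, 5, 16], and [18] extends the stability analysis of [19] to decentralized methods. Hu et al. [7] compare chains through the asymptotic covariance of SGD on a fixed objective, where the faster chain need not be better. Our comparison concerns the exponent of the population risk. We know of no earlier result that identifies the best reversible chain for this purpose.

**Lower Bounds for Gradient Methods.** In non-smooth minimization, instability and overfitting were established in [1, 2, 8, 12, 17]. The idea of storing past examples in the iterate comes from this line of work, in particular [8, 12]. We combine it with Krauss's representation of monotone operators by saddle functions [9]. For minimization, i.i.d. sampling with suitable averaging attains $n^{-1/2}$ [8], so the phenomena here are specific to minimax problems.

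## 2 Problem Setting and Target of Analysis

We write $A\lesssim B$ if $A\le CB$ for a universal constant $C$, and $A\asymp B$ if also $B\lesssim A$. All norms are Euclidean.

**Definition 1** (Instance). An instance consists of:

- compact convex sets $\mathcal W,\mathcal V\subset\mathbb R^d$ of diameter at most 1, and an initial point $(w_0,v_0)\in\mathcal W\times\mathcal V$;
- a distribution $\mathcal D$ on a sample space $\mathcal Z$;
- a loss $f(w,v;z)$ that, on $\mathbb R^d\times\mathbb R^d$, is convex in $w$, concave in $v$ and 1-Lipschitz in each, together with a measurable choice of subgradients.

The dimension $d$ is unrestricted. We put $F(w,v)=\mathbb E_{z\sim\mathcal D}f(w,v;z)$ and $R(w)=\max_{v\in\mathcal V}F(w,v)$.

**SGDA with Markov Sampling.** Let $S=(z_1,\dots,z_n)\sim\mathcal D^n$, and let the indices $i_1,\dots,i_T\in[n]$ be independent of $S$. With a stepsize $\eta>0$, the method computes

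$$w_t=\mathrm{Proj}_{\mathcal W}\big(w_{t-1}-\eta\,\partial_wf(w_{t-1},v_{t-1};z_{i_t})\big),\qquad v_t=\mathrm{Proj}_{\mathcal V}\big(v_{t-1}+\eta\,\partial_vf(w_{t-1},v_{t-1};z_{i_t})\big).$$

As in [19], it returns the averages $(\bar w_T,\bar v_T)$ over $t=1,\dots,T$.

**Definition 2** (Worst-case risks). The worst-case excess primal risk and strong PD risk (duality gap) are

$$\mathcal E^p=\sup\,\mathbb E\Big[R(\bar w_T)-\min_{\mathcal W}R\Big],\qquad \mathcal E^s=\sup\,\mathbb E\Big[\max_{v\in\mathcal V}F(\bar w_T,v)-\min_{w\in\mathcal W}F(w,\bar v_T)\Big],$$

where the suprema run over all instances.

These quantities depend on $\eta$, $T$ and the law of the indices. They satisfy $\mathcal E^p\le\mathcal E^s\le2$. We prove lower bounds for $\mathcal E^p$ and upper bounds for $\mathcal E^s$, so each result applies to both. The weak PD risk is obtained by moving the expectation inside the maximum and the minimum.

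**Properties of Markov Chain.** We use the two assumptions of [19], and start the chain from stationarity.

**Assumption 1.** The indices form an irreducible, aperiodic, time-homogeneous chain with transition matrix $P$ and uniform stationary distribution, and $i_1$ is uniform.

**Assumption 2.** The chain is reversible, that is, $P=P^\top$.

The mixing time $\tau$ is the least $j\ge1$ such that every row of $P^j$ is within $1/4$ of uniform in total variation. For a set of times $I$, let $N_i(I)=|\{t\in I:i_t=i\}|$ and $N_A(I)=\sum_{i\in A}N_i(I)$. We abbreviate $N_i=N_i([T])$. Intervals of times contain integers only.

## 3 Results for General Markov Chains

### 3.1 Reuse of Examples and Generalization

Let $\eta\le1$, and let $k$ be an integer with $1/\eta\le k\le T/32$. Put $m=\lfloor T/4\rfloor$ and $J=\lfloor m/k\rfloor-1$. Define an early period and a sequence of late blocks by

$$I_0=[1,T/20],\qquad I_j=\big(3m+(j-1)k,\ 3m+jk\big]\quad(1\le j\le J+1).$$

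Then $T/40\le|I_0|\le m/4$ and $T/8\le Jk\le T/4$, and the blocks $I_1,\dots,I_J$ cover $(3T/4,7T/8]$. Let $I_*$ be chosen uniformly from $I_1,\dots,I_J$, independently of everything else. We measure how much this block reuses early examples by

$$Y=\sum_{i:\,N_i(I_0)\ge1}\eta N_i(I_*),\qquad Y_\Delta=\sum_{i:\,\eta N_i(I_0)\ge\Delta}\min\{\Delta,\ \eta N_i(I_*)\}.$$

**Theorem 1** (Risk via reuse). *Let $\eta$ and $k$ be as above. The following hold for any random index sequence independent of $S$.*

*(a) If $0<r\le\min\{1,\eta\sqrt T\}$, then*

$$\mathcal E^p\gtrsim\frac r{\eta k}\Pr(Y\ge r).$$

*(b) If $\Delta,\lambda\in(0,1]$, then*

$$\mathcal E^p\gtrsim\frac{\min\{\lambda,\sqrt{\Delta\lambda}\}}{\eta k}\Pr(Y_\Delta\ge\lambda).$$

**Remark 1.** In the hard instance, early steps encode subsets $B$ of the sample in the iterate. Each subset has its own plane, with one direction that the population opponent can exploit and one that is harmless. Examples in $B$ rotate the iterate towards the first direction, and all other examples rotate it back. Rotations preserve length, so fresh examples never erase what was stored. This is why the bound survives when reuse comes in rare bursts.

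### 3.2 Population Risks of MC-SGDA

**Theorem 2** (Long runs). *Suppose Assumption 1 holds and $T\ge n\tau$. For every $\eta>0$,*

$$\mathcal E^p\asymp\mathcal E^s\asymp\min\Big\{1,\ \frac1{\eta T}+\eta\sqrt T+\sqrt{\frac{\eta T}n}\Big\}.$$

**Remark 2.** The tuning $T=n^2$, $\eta=T^{-3/4}$ gives the optimal weak PD risk in [19]. By Theorem 2, its worst-case duality gap is $\Theta(n^{-1/4})$ for every chain with $\tau\le n$.

For a rapidly mixing chain, stopping earlier does not help.

**Theorem 3** (Rapidly mixing chains). *Suppose Assumption 1 holds and $\tau\le n^{1/3}$. Then*

$$\inf_{\eta,T}\mathcal E^p\asymp\inf_{\eta,T}\mathcal E^s\asymp n^{-1/3}.$$

*This rate is attained with $T=\lceil n^{4/3}\rceil$ and $\eta=1/n$.*

Theorems 1–3 are proved in Appendix B.

## 4 Results for Reversible Markov Chains

### 4.1 A Lower Bound for All Reversible Chains

**Theorem 4** (Price of reversibility). *Suppose Assumptions 1 and 2 hold. For every $\eta>0$ and $T\ge1$,*

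$$\mathcal E^p\gtrsim n^{-2/5}.$$

**Remark 3.** Reversibility enters at one point. Given the present state, the past and the future of a stationary reversible chain are independent and identically distributed. On average they therefore overlap at least as much as two independent trajectories do, however slowly the chain mixes.

### 4.2 An Optimal Reversible Chain

Let $s=\lfloor n^{2/5}\rfloor$, and partition $[n]$ into clusters with sizes between $s$ and $2s$. Let $Q$ be the transition matrix that moves to a uniform element of the current cluster. Define

$$P_\star=(1-s^{-3})\,Q+s^{-3}\,\tfrac1n\mathbf 1\mathbf 1^\top.$$

This matrix is symmetric and has positive entries.

**Theorem 5** (Matching upper bound). *Run MC-SGDA with the chain $P_\star$ from the uniform distribution, with $T=s^4$ and $\eta=T^{-3/4}$. Then $\mathcal E^s\lesssim n^{-2/5}$. Consequently, over chains satisfying Assumptions 1 and 2,*

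$$\inf_{P,\eta,T}\mathcal E^p\asymp\inf_{P,\eta,T}\mathcal E^s\asymp n^{-2/5}.$$

Theorems 4 and 5 are proved in Appendix C.

**Remark 4.** Here is an informal account of the exponents. Accuracy $\gamma$ requires $\eta T\gtrsim1/\gamma$ and about $\gamma^{-2}$ examples. Reversibility then forces a fraction $\gamma^{-2}/n$ of the late steps to reuse early examples. If these steps are spread evenly, each has a cost of order one, and $\gamma^{-2}/n\le\gamma$ gives $\gamma\ge n^{-1/3}$. The chain $P_\star$ gathers them into bursts of $1/\gamma$ distinct examples, whose errors partly cancel. This gains a factor $\sqrt\gamma$ and leads to $\gamma=n^{-2/5}$.

**Remark 5.** The bounds of [19] are best for i.i.d. sampling and deteriorate as the spectral gap shrinks. Theorems 3 and 5 show that the duality gap and the excess primal risk do not follow this ordering. They do not contradict the theorems of [19], which concern a weaker risk or a smaller class of losses.

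**Remark 6.** Assumption 2 cannot be dropped from Theorem 4. Consider the chain that moves from $i$ to $i+1$ modulo $n$, except that with probability $n^{-2}$ it jumps to a uniform state. With probability at least $1-1/n$, its first $n$ indices are distinct. SGDA on $n$ fresh examples with $\eta=n^{-1/2}$ has expected duality gap $O(n^{-1/2})$ [13]. This chain therefore has $\mathcal E^s\lesssim n^{-1/2}$, which is optimal by Lemma A.4(b).

## 5 Conclusion

For non-smooth convex-concave learning, the choice of chain changes the exponent of the risk of MC-SGDA. It is $1/3$ for rapidly mixing chains, $2/5$ for the best reversible chain and $1/2$ for the best chain overall. These are worst-case statements about the unmodified method, with a constant stepsize, uniform averaging and a stationary start. Our hard instances have very high dimension. It remains open how small the dimension can be, and how the best exponent passes from $1/3$ to $2/5$ as the permitted mixing time grows from $n^{1/3}$ to $n^{6/5}$.

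# Appendix

## A Technical Lemmas

We use the Paley–Zygmund inequality: if $U\ge0$ and $\vartheta\in(0,1)$, then $\Pr(U\ge\vartheta\,\mathbb EU)\ge(1-\vartheta)^2(\mathbb EU)^2/\mathbb EU^2$.

**Lemma A.1** (Visit counts). *Suppose Assumption 1 holds. Let $\mathbb E_t$ denote expectation given $i_1,\dots,i_t$, let $A\subseteq[n]$ be determined by these indices, and let $I\subseteq[t,T]$. Then*

$$\Big|\mathbb E_tN_A(I)-\frac{|I||A|}n\Big|\le2\tau,\qquad \mathbb E_tN_A(I)^2\le2\Big(\frac{|I||A|}n+2\tau\Big)\mathbb E_tN_A(I).$$

*Moreover, $\mathbb E\sum_iN_i(I)^2\le2|I|(|I|/n+2\tau)$.*

*Proof.* The rows of $P^j$ are within $2^{-\lfloor j/\tau\rfloor}$ of uniform in total variation [11, Section 4.5]. Summing over $j\ge0$ gives the first bound. The second follows from the first and

$$N_A(I)^2\le2\sum_{j\in I}\mathbb I_{[i_j\in A]}\,N_A(I\cap[j,T]).$$

Summing the second bound over singletons gives the third. ∎

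For $x=(w,v)$ and $y=(w',v')$ in $\mathcal X=\mathcal W\times\mathcal V$, put

$$\phi(x,y;z)=f(w,v';z)-f(w',v;z),\qquad\Phi=\mathbb E_z\phi,\qquad\mathrm{Gap}(x)=\max_{y\in\mathcal X}\Phi(x,y).$$

The function $\phi$ is antisymmetric, convex in $x$, concave in $y$ and $\sqrt2$-Lipschitz in each. Hence $\mathrm{Gap}$ is $\sqrt2$-Lipschitz.

We compare $x_t=(w_t,v_t)$ with the proximal iterates $X_t=(W_t,V_t)$ on the same indices. Here $X_0=x_0$, and $X_t$ is the saddle point on $\mathcal X$ of

$$\eta f(w,v;z_{i_t})+\tfrac12\|w-W_{t-1}\|^2-\tfrac12\|v-V_{t-1}\|^2.$$

Let $\bar X=\frac1T\sum_{t=1}^TX_t$. A superscript $(i)$ means that $z_i$ is replaced by an independent copy. Parts (a) and (b) below are standard; see for example [6].

**Lemma A.2** (Proximal iterates). *For every sample, index sequence and $y\in\mathcal X$:*

*(a) $2\eta\,\phi(X_t,y;z_{i_t})\le\|X_{t-1}-y\|^2-\|X_t-y\|^2$;*

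*(b) $\|X_t-X_t^{(i)}\|\le2\sqrt2\,\eta N_i$;*

*(c) $\mathrm{Gap}(\bar w_T,\bar v_T)\le\mathrm{Gap}(\bar X)+2\eta\sqrt T$.*

*Proof.* Adding the optimality conditions for $W_t$ and $V_t$ gives

$$\eta\,\phi(X_t,y;z_{i_t})\le\langle X_{t-1}-X_t,\ X_t-y\rangle,\tag{A.1}$$

which implies (a).

Taking $y=X_{t-1}$ in (A.1) shows that each step has length at most $\sqrt2\eta$. For two sequences using the same example, apply (A.1) to each, with $y$ the new iterate of the other, and add. By antisymmetry, the step does not increase their distance. This proves (b).

The explicit step satisfies

$$\|x_t-X_t\|^2\le\|x_{t-1}-X_t\|^2-2\eta\,\phi(x_{t-1},X_t;z_{i_t})+2\eta^2.$$

Adding (a) with $y=x_{t-1}$ gives $\|x_t-X_t\|^2\le\|x_{t-1}-X_{t-1}\|^2+2\eta^2$. So $\|x_t-X_t\|\le\eta\sqrt{2T}$, and (c) follows. ∎

**Lemma A.3** (Resampling). *Let $g(S)$ be bounded and vector-valued, and put $\mathrm{Inf}_i(g)=\mathbb E\|g-g^{(i)}\|^2$. Let $S'$ be obtained by resampling each example independently with probability $p\in(0,1]$, and put $g_p(S)=\mathbb E[g(S')\mid S]$. Let $\mathbb E_C$ integrate out the examples indexed by $C\subseteq[n]$. Then*

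$$\mathbb E\|g(S)-g(S')\|^2\le p\sum_i\mathrm{Inf}_i(g),\qquad\sum_i\mathrm{Inf}_i(g_p)\le\frac{\mathbb E\|g-\mathbb Eg\|^2}p,\qquad\mathbb E\|g-\mathbb E_Cg\|^2\le\sum_{i\in C}\mathrm{Inf}_i(g).$$

*Proof.* Let $g=\sum_{A\subseteq[n]}g_A$ be the orthogonal Hoeffding decomposition [14, Chapter 8]. Then $\mathrm{Inf}_i(g)=2\sum_{A\ni i}\mathbb E\|g_A\|^2$ and $g_p=\sum_A(1-p)^{|A|}g_A$. The three left-hand sides weight $\mathbb E\|g_A\|^2$ by, respectively,

$$2\big(1-(1-p)^{|A|}\big)\le2p|A|,\qquad2|A|(1-p)^{2|A|}\le\mathbb I_{[A\ne\emptyset]}/p,\qquad\mathbb I_{[A\cap C\ne\emptyset]}\le|A\cap C|.$$

Summing over $A$ gives the claims. ∎

**Lemma A.4** (Elementary lower bounds). *For any index sequence independent of $S$:*

*(a) $\mathcal E^p\gtrsim\min\{1,\ \eta+1/(\eta T)\}$;*

*(b) for $t\le T$ and $h\ge1$, we have $\mathcal E^p\gtrsim\frac t{T\sqrt h}\Pr(|\{i_1,\dots,i_t\}|\le h)$. In particular, $\mathcal E^p\gtrsim n^{-1/2}$.*

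*Proof.* We take $d=1$ and $\mathcal V=\{0\}$.

(a) Let $f=-bw$ on $[0,1]$, with $w_0=0$ and $b=\min\{1,1/(2\eta T)\}$. Then $w_t\le1/2$, so the excess risk is at least $b/2$. Next let $h=\min\{1,\eta\}$ and $f=|w|$ on $[-h/4,3h/4]$, with $w_0=-h/4$. The iterates alternate between the endpoints, so $\bar w_T\ge h/4$.

(b) Let $f=-zw$ on $[-1/2,1/2]$. Here $z=\pm1$ has mean $\sigma b$, with $\sigma=\pm1$ and $b=1/(4\sqrt h)$. The excess risk $b(1/2-\sigma w)$ is affine and nonnegative. Fix indices with at most $h$ distinct values up to time $t$. The two laws of the corresponding examples have Kullback–Leibler divergence at most $3hb^2$, so their total variation distance is at most $1/2$ by Pinsker's inequality. Averaged over $\sigma$, each of $w_1,\dots,w_t$ therefore has expected excess risk at least $b/4$. ∎

The next lemma is a Lipschitz version of the representation in [9].

**Lemma A.5** (Interpolation). *Let $\Gamma\subset\mathbb R^d\times\mathbb R^d$ be nonempty and bounded. Suppose $\|g\|\le G$ and $\langle g-g',u-u'\rangle\ge0$ for all $(u,g),(u',g')\in\Gamma$. Then there is a convex-concave function $h$, $G$-Lipschitz in each argument, such that*

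$$h(w,u)\ge\langle g,w-u\rangle,\qquad h(u,v)\le\langle g,u-v\rangle\tag{A.2}$$

*for all $(u,g)\in\Gamma$ and $w,v\in\mathbb R^d$.*

*Proof.* Let $\pi$ range over finitely supported probability weights on pairs $(u_j,g_j)\in\Gamma$, and write $u_\pi=\sum_j\pi_ju_j$. Define

$$h(w,v)=\sup_\pi\Big\{\sum_j\pi_j\langle g_j,w-u_j\rangle-G\|v-u_\pi\|\Big\}.$$

The expression in braces is affine in $w$, jointly concave in $(\pi,v)$, and $G$-Lipschitz in $w$ and in $v$. So $h$ is convex-concave and $G$-Lipschitz in each argument. A point mass gives the first inequality in (A.2). For the second, monotonicity gives $\langle g_j,u-u_j\rangle\le\langle g,u-u_j\rangle$. At $w=u$ the expression is thus at most $\langle g,u-u_\pi\rangle-G\|v-u_\pi\|\le\langle g,u-v\rangle$. ∎

## B Proofs for General Markov Chains

### B.1 Realizing a Process as an SGDA Trajectory

Let $\mathcal Z=[M]$. A *word* $H$ is a sequence of at most $T$ letters from $\mathcal Z$. Its length is $|H|$, and $Hz$ is $H$ followed by $z$. We write $H_t=z_{i_1}\cdots z_{i_t}$.

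**Lemma B.1** (Realization). *Let $\eta,\epsilon\in(0,1]$ and $C\ge1$. Suppose each word is assigned a vector $u(H)=(a(H),b(H),q(H))$ of norm at most 1. The coordinates of $a$ and $b$ are indexed by the subsets $B\subseteq\mathcal Z$, and $q$ lies in some Euclidean space. Assume that for all words $H,H'$ of length less than $T$ and all $z\in\mathcal Z$:*

- *(R1) $\|u(Hz)-u(H)\|\le C\eta$;*
- *(R2) $\|u(Hz)-u(H'z)\|^2\le\|u(H)-u(H')\|^2+C\eta^2$ and $\|u(Hz)\|^2\le\|u(H)\|^2+C\eta^2$;*
- *(R3) $b_B(Hz)-b_B(H)\ge\epsilon\eta\,a_B(Hz)$ whenever $z\notin B$.*

*Then there is an instance, with $\mathcal D$ uniform on $\mathcal Z$, such that*

$$R(\bar w_T)-\min R\ \ge\ \frac\epsilon{L^2T}\sum_{t=1}^T\langle\xi,a(H_t)\rangle-\frac{3n}M$$

*for every sample, every index sequence and every unit vector $\xi\ge0$ supported on subsets of $\{z_1,\dots,z_n\}$. The constant $L$ depends only on $C$.*

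*Proof.* Add a new basis vector $e_H$ for each word, and put $\tilde u(H)=(u(H),2C\eta\,e_H)$. Fix $z$. We consider two kinds of pairs.

- *Trajectory pairs* are $(\tilde u(H),g_H)$ for $|H|<T$, where $g_H=(\tilde u(H)-\tilde u(Hz))/\eta$.
- *Test pairs* are $(y_\xi,g_\xi)$, where $\xi\ge0$ has norm at most 1 and is supported on sets $B\not\ni z$. The $b$-part of $y_\xi$ is $\xi$, the $a$-part of $g_\xi$ is $\epsilon\xi$, and all their other coordinates vanish.

We check monotonicity, using $2\langle x-x^+,x\rangle\ge\|x\|^2-\|x^+\|^2$. For two test pairs the inner product is zero. For $H\ne H'$ we have $\langle e_H-e_{Hz}-e_{H'}+e_{H'z},\,e_H-e_{H'}\rangle\ge2$, so (R2) gives

$$\langle g_H-g_{H'},\ \tilde u(H)-\tilde u(H')\rangle\ge8C^2\eta-C\eta/2\ge\eta.$$

Likewise $\langle g_H,\tilde u(H)\rangle\ge4C^2\eta-C\eta/2$. By (R3) and (R1),

$$\begin{aligned}\langle g_H-g_\xi,\ \tilde u(H)-y_\xi\rangle&=\langle g_H,\tilde u(H)\rangle+\Big\langle\xi,\ \frac{b(Hz)-b(H)}\eta-\epsilon\,a(H)\Big\rangle\\&\ge4C^2\eta-C\eta/2+\epsilon\langle\xi,\ a(Hz)-a(H)\rangle\ \ge\ \eta.\end{aligned}$$

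Because of the margin $\eta$, monotonicity persists if we also include all pairs $(x,g_H)$ with $x$ in a sufficiently small ball around $\tilde u(H)$. Let $f(\cdot,\cdot;z)$ be the function that Lemma A.5 gives for this enlarged set. By (A.2),

$$f(w,v;z)=\langle g_H,\ w-v\rangle\quad\text{for }w,v\text{ near }\tilde u(H).$$

Let $\mathcal W=\mathcal V$ be the ball of radius $1+2C$ around the origin, and start both players at $\tilde u(\emptyset)$. By induction, $w_t=v_t=\tilde u(H_t)$ for every choice of subgradients.

Let $L\ge1$ bound both the Lipschitz constant and the diameter. The test pair with $\xi=0$ gives $f(0,0;z)=0$ and $f(0,v;z)\le0$ for all $z$. Hence $\min R\le0$, and $|f|\le2L^2$ on the domain.

Take $\xi$ as in the statement, and let $\bar a=\frac1T\sum_ta(H_t)$. For each $z$ outside the sample, $(y_\xi,g_\xi)$ is a test pair, so $f(\bar w_T,y_\xi;z)\ge\epsilon\langle\xi,\bar a\rangle$. Therefore

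$$R(\bar w_T)\ge F(\bar w_T,y_\xi)\ge\epsilon\langle\xi,\bar a\rangle-3L^2n/M.$$

Finally, replace $f$ by $L^{-2}f(Lw,Lv;z)$, and divide the domains and the initial point by $L$. This gives an instance. With the same stepsize, its iterates are divided by $L$ and its risks by $L^2$. ∎

### B.2 Proof of Theorem 1

We use the following *polar principle*. On a planar sector of opening at most $\pi$, a map that keeps the radius and changes the angle by a 1-Lipschitz function is nonexpansive. This is immediate from the law of cosines.

The construction has parameters $r,p\in(0,1]$. Put

$$\nu=\frac1{16k},\qquad\epsilon=\frac\nu\eta\le1,\qquad\omega=\frac\eta{r\sqrt p}.$$

It also uses unit vectors $\xi(H)\ge0$, indexed by subsets of $\mathcal Z$, with three properties:

- (P1) $\xi(H)$ is supported on sets of letters occurring in $H$;
- (P2) $\xi(Hz)=\xi(H)$ if $|H|\ge m$;
- (P3) $\sum_{B\ni z}\xi_B(H)^2\le p$ for all $z$.

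Steps 1 and 2 define $(a,b)$ from such vectors. Steps 3 and 4 choose $\xi$ and $q$.

**Step 1: the rotations.** Let $\beta_t=(m-|t-2m|)_+/Z$, where $Z\asymp m^{3/2}$ is chosen so that $\sum_t\beta_t^2=1$. Note that $\beta_t=0$ unless $m<t<3m$.

For each $B$ we define a planar vector $\zeta_B(H)=\rho(\sin\alpha,\cos\alpha)$ with $\alpha\in[0,\pi/4]$, starting from $\zeta_B(\emptyset)=0$. Appending $z$ as the $t$-th letter performs two operations.

1. *Rotate.* Replace $\alpha$ by $\min\{\alpha+\omega,\pi/4\}$ if $z\in B$, and by $(\alpha-\nu)_+$ otherwise.
2. *Merge.* Replace the second coordinate $y$ by $\sqrt{y^2+\beta_t^2}$.

Merging can only decrease the angle. After $t$ letters the radius is $\rho_t=(\sum_{j\le t}\beta_j^2)^{1/2}$. Set

$$(a_B(H),b_B(H))=r\,\xi_B(H)\,\zeta_B(H).$$

By (P2), and since $\beta_t=0$ for $t\le m$, the pair $(a_B,b_B)$ is itself updated by rotating and then merging with $r\beta_t\xi_B(H)$.

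*Condition (R3).* For $\alpha'=(\alpha-\nu)_+$ we have $\cos\alpha'-\cos\alpha\ge\nu\sin\alpha'$. Merging keeps $a_B$ and does not decrease $b_B$. So (R3) holds.

*Step length.* By (P3), rotating moves $(a,b)$ by at most $r\nu+r\omega\sqrt p\le2\eta$. If $j=Z\beta_t>0$, then $\rho_t^2\ge j^3/(3Z^2)$. The merged second coordinate of $\zeta_B$ is at least $\rho_t/\sqrt2$, so merging moves $\zeta_B$ by at most

$$\sqrt2\,\beta_t^2/\rho_t\lesssim\sqrt j/Z\lesssim1/m\lesssim\eta.$$

Thus $(a,b)$ moves by $O(\eta)$ in each step.

*Expansion.* Rotating is nonexpansive by the polar principle, and $(x,y,\beta)\mapsto(x,\sqrt{y^2+\beta^2})$ is 1-Lipschitz. For $|H|=t-1$ and $|H'|=t'-1$, it follows that

$$\|(a,b)(Hz)-(a,b)(H'z)\|^2\le\|(a,b)(H)-(a,b)(H')\|^2+r^2\|\beta_t\xi(H)-\beta_{t'}\xi(H')\|^2.\tag{B.1}$$

Also $\|(a,b)(Hz)\|^2=\|(a,b)(H)\|^2+r^2\beta_t^2$.

**Step 2: from visits to risk.** After time $3m$, each $\zeta_B$ is a unit vector that only rotates. Say that $B$ is *active* in a block if the block contains at least $1/(4\omega)$ times $t$ with $z_{i_t}\in B$.

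Suppose $B$ is active in $I_j$, where $1\le j\le J$. Either its angle reaches $\pi/4$ during $I_j$, or no upward move is truncated and the angle ends the block at $1/4-k\nu$ or more. In both cases it is at least $1/4-2k\nu=1/8$ throughout $I_{j+1}$.

Let $\xi=\xi(H_m)$, and let $\mathbf B$ be a random set equal to $B$ with probability $\xi_B^2$. Since $a\ge0$ and $Jk\ge T/8$,

$$\mathbb E\,\frac1T\sum_t\langle\xi,a(H_t)\rangle\gtrsim r\Pr(\mathbf B\text{ is active in }I_*).$$

Once (R1) and (R2) are verified with a universal $C$, Lemma B.1 and (P1) give

$$\mathcal E^p+\frac nM\gtrsim\frac r{\eta k}\Pr(\mathbf B\text{ is active in }I_*).\tag{B.2}$$

**Step 3: part (a).** Take $p=1$ and $q=0$. Let $\xi(H)$ be the basis vector indexed by the set of letters in the first $\min\{m,|H|\}$ positions of $H$. Then (P1)–(P3) and (R1) hold. Since $r^2\beta_t^2\lesssim r^2/T\le\eta^2$, inequality (B.1) and the identity after it give (R2). Here $\omega=\eta/r$, so $Y\ge r$ implies that $\mathbf B$ is active in $I_*$. Letting $M\to\infty$ in (B.2) proves (a).

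**Step 4: part (b).** If $\lambda<\Delta$, then $Y_\Delta\ge\lambda$ implies $Y_\lambda\ge\lambda$. So we may assume $\lambda\ge\Delta$. Take

$$p=\Delta/\lambda,\qquad r=\sqrt{\Delta\lambda},\qquad\delta=2\eta/r,$$

so that $\omega=\eta/\Delta$. We will choose $q$ to contract by at least the last term of (B.1).

*A counter that stops.* Define $\theta(H)=(c,\mu)\in[0,\infty)\times[0,\sqrt p]^{\mathcal Z}$, starting from $(m\delta,0)$. To append $z$, first rotate $(c,\mu_z)$ towards the $\mu_z$-axis by the angle $1/m$, stopping at that axis if it is reached. Then replace $c$ by $(c-\delta)_+$ and $\mu_z$ by $\min\{\mu_z,\sqrt p\}$. The counter has the following properties.

- By the polar principle, $\|\theta(Hz)-\theta(H'z)\|\le\|\theta(H)-\theta(H')\|$.
- The norm never exceeds $m\delta$, so each step has length at most $2\delta$.
- No coordinate of $\mu$ ever decreases. After $m$ letters $c=0$, and from then on $\theta$ is constant.
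- During the first $m/4$ steps, $c\ge m\delta/2$. A rotation in this period raises $\mu_z$ by at least $1/m$ times the rotated value of $c$, hence by at least $\delta/2$.

If $\eta N_i(I_0)\ge\Delta$, then $\delta N_i(I_0)/2\ge\Delta/r=\sqrt p$. The last two properties therefore give

$$\eta N_i(I_0)\ge\Delta\quad\Longrightarrow\quad\mu_{z_i}(H_m)=\sqrt p.\tag{B.3}$$

*The vectors $\xi$.* Let $\xi_B(H)^2$ be the probability of obtaining $B$ when each letter $z$ is included independently with probability $1-e^{-\mu_z(H)^2}$. Then (P1)–(P3) hold.

The Gaussian kernel is positive semidefinite and there are finitely many words. So there are unit vectors $\Xi(H)$ in a Euclidean space with

$$\langle\Xi(H),\Xi(H')\rangle=\exp\big(-\|\theta(H)-\theta(H')\|^2/2\big).$$

Cauchy–Schwarz applied to the power series gives $(e^{x^2}-1)(e^{y^2}-1)\ge(e^{xy}-1)^2$. Hence, for $x,y\ge0$,

$$\sqrt{(1-e^{-x^2})(1-e^{-y^2})}+e^{-(x^2+y^2)/2}\ge e^{-(x-y)^2/2}.$$

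Multiplying over the letters gives the first inequality below. The second holds because the counter is nonexpansive:

$$\langle\xi(H),\xi(H')\rangle\ge\langle\Xi(H),\Xi(H')\rangle,\qquad\langle\Xi(Hz),\Xi(H'z)\rangle\ge\langle\Xi(H),\Xi(H')\rangle.\tag{B.4}$$

*The vectors $q$.* Write $\beta_{\ge t}=(\beta_t,\beta_{t+1},\dots,\beta_{t+T})$. For $|H|=t-1$, set

$$q(H)=r\,\beta_{\ge t}\otimes\Xi(H).$$

Then $\|u(H)\|=r$ for all $H$. We have $\|\beta_{\ge t+1}-\beta_{\ge t}\|\le\sqrt{2m}/Z\lesssim1/m$ and $\|\Xi(Hz)-\Xi(H)\|\le2\delta$. So $q$ moves by $O(\eta)$ in each step, and (R1) holds.

Now split off the first entries of $\beta_{\ge t}$ and $\beta_{\ge t'}$. Using (B.4) and $\beta\ge0$,

$$\begin{aligned}\|q(H)-q(H')\|^2&=r^2\|\beta_t\Xi(H)-\beta_{t'}\Xi(H')\|^2+r^2\|\beta_{\ge t+1}\otimes\Xi(H)-\beta_{\ge t'+1}\otimes\Xi(H')\|^2\\&\ge r^2\|\beta_t\xi(H)-\beta_{t'}\xi(H')\|^2+\|q(Hz)-q(H'z)\|^2.\end{aligned}$$

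Together with (B.1), this proves (R2).

*Activity.* Fix the indices and the block so that $Y_\Delta\ge\lambda$, and fix a sample of distinct letters. Consider

$$U=\sum_{i:\,\eta N_i(I_0)\ge\Delta}\mathbb I_{[z_i\in\mathbf B]}\min\{1,\ \omega N_i(I_*)\}.$$

Its summands are independent and lie in $[0,1]$, so $\mathbb EU^2\le(\mathbb EU)^2+\mathbb EU$. By (B.3),

$$\mathbb EU=(1-e^{-p})\,Y_\Delta/\Delta\ge p\lambda/(2\Delta)=1/2.$$

By Paley–Zygmund, $U\ge1/4$ with probability at least $1/12$, and then $\mathbf B$ is active in $I_*$. The sample has distinct letters with probability tending to 1 as $M\to\infty$. So (B.2) proves (b). ∎

### B.3 Proofs of Theorem 2 and Theorem 3

From now on, $K$ denotes a sufficiently large universal constant.

**Proof of Theorem 2, upper bound.** Since $\mathcal E^s\le2$, we may assume $1\le\eta T\le n$. Condition on the indices, and put $\kappa=\sum_iN_i^2/T$ and $p=1/(\eta T)$. Let $y(S)$ be a measurable maximizer of $\Phi(\bar X(S),\cdot)$, and define $S'$ and $y_p$ as in Lemma A.3. By Lemmas A.2(b) and A.3 and concavity in $y$,

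$$\begin{aligned}\mathbb E\,\mathrm{Gap}(\bar X)&=\mathbb E\,\Phi(\bar X(S'),y(S'))\\&\le\mathbb E\,\Phi(\bar X(S),y(S'))+4\eta\sqrt{pT\kappa}\ \le\ \mathbb E\,\Phi(\bar X,y_p)+4\sqrt{\eta\kappa}.\end{aligned}$$

For $i=i_t$, the pair $(X_t^{(i)},y_p^{(i)})$ is independent of $z_i$. Hence

$$\mathbb E\,\Phi(X_t,y_p)=\mathbb E\,\phi(X_t^{(i)},y_p^{(i)};z_i)\le\mathbb E\,\phi(X_t,y_p;z_i)+4\eta N_i+\sqrt{2\,\mathrm{Inf}_i(y_p)}.$$

Average over $t$. By Lemma A.2(a), the first terms contribute at most $1/(\eta T)$. The second terms contribute $4\eta\kappa$. By Cauchy–Schwarz and $\sum_i\mathrm{Inf}_i(y_p)\le2/p$, the third terms contribute at most $2\sqrt{\eta\kappa}$. Convexity in $x$ now gives

$$\mathbb E\,\mathrm{Gap}(\bar X)\le\frac1{\eta T}+4\eta\kappa+6\sqrt{\eta\kappa}.$$

By Lemma A.1, $\mathbb E\kappa\le6T/n$. Averaging over the indices and applying Lemma A.2(c) proves the upper bound.

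**Proof of Theorem 2, lower bound.** Lemma A.4 supplies the term $1/(\eta T)$. It also gives $\mathcal E^p\gtrsim1$ unless $n\ge K$, $\eta\le1$ and $\eta T\ge K$, which we now assume. Take $k=\lceil1/\eta\rceil$, so that $1\le\eta k\le2$ and $Y,Y_\Delta\le2$.

Let $A=\{i:N_i(I_0)\ge|I_0|/(2n)\}$. This set receives at least half of the visits during $I_0$. By Lemma A.1 and Markov's inequality, $\sum_iN_i(I_0)^2\lesssim|I_0|^2/n$ with probability at least $1/2$. On that event, Cauchy–Schwarz gives $|A|\gtrsim n$. Applying Lemma A.1 to $I_1\cup\dots\cup I_J$, we obtain

$$\mathbb E\,\eta N_A(I_*)\ge\eta k\Big(\frac{\mathbb E|A|}n-\frac{16\tau}T\Big)\ge c_1$$

for a universal $c_1\in(0,1)$, because $\tau/T\le1/n\le1/K$. Hence $\Pr(Y\ge c_1/2)\ge c_1/4$. Theorem 1(a) with $r=(c_1/2)\min\{1,\eta\sqrt T\}$ gives $\mathcal E^p\gtrsim\min\{1,\eta\sqrt T\}$.

Next put $\Delta=\min\{1,\eta T/(80n)\}$. Every $i\in A$ has $\eta N_i(I_0)\ge\Delta$. By Lemma A.1,

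$$\mathbb E\sum_i(\eta N_i(I_*))^2\le\min\{4,\ 8/n+8\eta\tau\}\le C_1\Delta$$

for a universal $C_1\ge1$. Let $L=2C_1/c_1$. For $x\ge0$ we have $L\min\{\Delta,x\}\ge x-x^2/(L\Delta)$, so $L\,\mathbb EY_\Delta\ge c_1/2$. Thus $Y_\Delta$ exceeds a positive universal constant with probability $\gtrsim1$. Theorem 1(b) gives $\mathcal E^p\gtrsim\sqrt\Delta$, which is the remaining term. ∎

**Proof of Theorem 3.** Theorem 2 gives the upper bound. It also gives the lower bound when $T\ge n\tau$, since $1/x+\sqrt{x/n}\ge n^{-1/3}$ for all $x>0$.

Let $T<n\tau\le n^{4/3}$, and let $A$ be the set of indices visited during $I_0$. By Lemma A.4 we may assume

$$\eta\le n^{-1/3},\qquad\eta T\ge Kn^{1/3},\qquad\Pr(|A|\ge n^{2/3})\ge1/2.$$

Then $T\ge Kn^{2/3}$ and $\eta\sqrt T\ge n^{-1/3}$. Take $k=\lceil\max\{1/\eta,\,4n^{2/3}\}\rceil\le T/32$ and $r=\eta kn^{-1/3}/8$. We have

$$r\le\max\{n^{-1/3},\ \eta n^{1/3}\}\le\min\{1,\ \eta\sqrt T\}.$$

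Condition on an early trajectory with $|A|\ge n^{2/3}$, so that $k|A|/n\ge4\tau$. By Lemma A.1, the count $U=N_A(I_j)$ in any block satisfies $\mathbb EU\ge k|A|/(2n)$ and $\mathbb EU^2\le6(\mathbb EU)^2$. Paley–Zygmund gives $\Pr(\eta U\ge r)\ge1/24$. Theorem 1(a) now yields $\mathcal E^p\gtrsim r/(\eta k)=n^{-1/3}/8$. ∎

## C Proofs for Reversible Markov Chains

### C.1 Proof of Theorem 4

Put $\gamma=n^{-2/5}$. By Lemma A.4 we may assume $n\ge K$, $\eta\le1$ and $\eta T\ge K/\gamma$. Let $k=\lceil1/\eta\rceil$, and let $\ell$ be the least odd integer with $\eta\ell\ge1/\gamma$. Then $\eta\ell\le3/\gamma$ and $k\le\ell\le3T/K$.

Consider the windows $V_j=(j\ell,(j+1)\ell]$, and put $\chi_i=\eta N_i(V_0)$. We distinguish two cases, according to whether a window is concentrated on few examples.

**Case 1: $\Pr(\sum_i\chi_i^2\ge16)\ge1/2$.** Take $f=(z+b)w$ on $[0,1]$, where $z=\pm1/2$ is uniform, $b=1/(4\eta\ell)$ and $w_0=1/2$. The excess risk is $b\,\mathbb E\bar w_T$. Let $w_t^0$ denote the iterates obtained with $b=0$.

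Fix $t\ge\ell$, and put $\Sigma=\eta\sum_{j=t-\ell+1}^tz_{i_j}$. By induction, the composition of the last $\ell$ updates with $b=0$ sends $w$ to the projection of $w-\Sigma$ onto a subinterval of $[0,1]$. If $|\Sigma|\ge1$, this map is constant on $[0,1]$. Each update is nonexpansive, and the bias changes it by at most $\eta b$. Thus

$$|w_t-w_t^0|\le\eta\ell b=1/4\quad\text{whenever }|\Sigma|\ge1.$$

Negating the sample preserves this event and replaces $w_t^0$ by $1-w_t^0$. Therefore $\mathbb Ew_t\ge\frac14\Pr(|\Sigma|\ge1)$.

Given the indices, $\Sigma$ is a weighted sum of independent signs. By stationarity, its conditional variance is at least 4 with probability at least $1/2$. The fourth moment of such a sum is at most three times its squared variance, so Paley–Zygmund gives $\Pr(|\Sigma|\ge1)\ge3/32$. Averaging over $t$ gives $\mathcal E^p\gtrsim b\gtrsim\gamma$.

**Case 2: $\Pr(\sum_i\chi_i^2<16)>1/2$.** Define

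$$A_j(\Delta)=\{i:\eta N_i(V_j)\ge\Delta\},\qquad\psi(\Delta)=\mathbb E|A_0(\Delta)|.$$

*Choice of a scale.* We have $\sum_i\chi_i\ge1/\gamma$ and $\min\{x,32\gamma\}\ge x-x^2/(32\gamma)$. Hence

$$\int_0^{32\gamma}\psi(\Delta)\,d\Delta=\mathbb E\sum_i\min\{\chi_i,32\gamma\}\ge\frac1{4\gamma}.$$

On the other hand, $\int_0^{32\gamma}\gamma^{-5/4}\Delta^{-3/4}\,d\Delta\asymp1/\gamma$. So some $\Delta\le32\gamma\le1$ satisfies $\psi(\Delta)\gtrsim\gamma^{-5/4}\Delta^{-3/4}$. Since $\gamma^{-5/2}=n$, this means

$$\psi(\Delta)^2/n\gtrsim\Delta^{-3/2}.\tag{C.1}$$

Fix this $\Delta$, and write $A_j=A_j(\Delta)$.

*Reversibility forces overlap.* Let $j\ge2$ be even, with $V_j\subseteq[T]$. Since $\ell$ is odd, $t_0=((j+1)\ell+1)/2$ is an integer, and reflection about $t_0$ exchanges $V_0$ and $V_j$. By Assumptions 1 and 2, given $i_{t_0}$, the trajectories read backwards and forwards from $t_0$ are independent and have the same law. Thus $A_0$ and $A_j$ are conditionally independent and identically distributed. By Jensen's inequality and Cauchy–Schwarz,

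$$\mathbb E|A_0\cap A_j|=\sum_i\mathbb E\big[\Pr(i\in A_0\mid i_{t_0})^2\big]\ge\sum_i\Pr(i\in A_0)^2\ge\frac{\psi(\Delta)^2}n.\tag{C.2}$$

*Overlap forces reuse.* Since $V_0\subseteq I_0$, every $i\in A_0$ appears in the sum defining $Y_\Delta$. There are $\gtrsim T/\ell$ even indices $j$ with $V_j\subseteq(3T/4,7T/8]$. For such a $j$ and $i\in A_j$, subadditivity of $x\mapsto\min\{\Delta,x\}$ gives

$$\sum_{1\le h\le J:\ I_h\cap V_j\ne\emptyset}\min\{\Delta,\ \eta N_i(I_h)\}\ge\Delta.$$

Each block meets at most one even window, because $k\le\ell$. Using $J\le T/k$, then (C.2) and (C.1), we get

$$\mathbb EY_\Delta\gtrsim\frac k\ell\cdot\Delta\cdot\frac{\psi(\Delta)^2}n\gtrsim\frac\gamma{\sqrt\Delta}.\tag{C.3}$$

*Reuse forces risk.* For $\Delta\le\lambda\le1$, Theorem 1(b) gives $\Pr(Y_\Delta\ge\lambda)\lesssim\mathcal E^p/\sqrt{\Delta\lambda}$. Since $Y_\Delta\le2$,

$$\mathbb EY_\Delta\le2\int_0^1\Pr(Y_\Delta\ge\lambda)\,d\lambda\lesssim\Delta+\frac{\mathcal E^p}{\sqrt\Delta}.$$

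Comparing with (C.3) gives $\gamma\lesssim\gamma^{3/2}+\mathcal E^p$, with a constant that does not depend on $K$. Since $n\ge K$, the term $\gamma^{3/2}$ can be absorbed, and $\mathcal E^p\gtrsim\gamma$. ∎

### C.2 Proof of Theorem 5

Here $\eta=s^{-3}$, $\eta T=s$ and $\eta\sqrt T=1/s$. By Lemma A.2(c), it suffices to show $s\,\mathbb E\,\mathrm{Gap}(\bar X)\lesssim1$. Translate the domain so that $X_0=0$.

At each step the chain is refreshed, with probability $s^{-3}$, to a uniform element of $[n]$. The refreshes split $[T]$ into *runs*. In this proof, $I_1,\dots,I_J$ denote the runs and $C_1,\dots,C_J$ their clusters. Given the runs, the clusters are independent, and each equals $C$ with probability $|C|/n\le2s^{-3/2}$. Given also the clusters, the indices are independent and uniform in their clusters. Put

$$\lambda_j=1+\eta|I_j|,\qquad K_C=|\{j:C_j=C\}|,\qquad\Lambda_C=\sum_{j:\,C_j=C}\lambda_j,\qquad\sigma_C^2=\eta^2\sum_{i\in C}N_i^2.$$

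In Steps 1 and 2 we condition on the runs and the indices.

**Step 1: averaging out the current cluster.** Let $C(t)$ be the cluster of $i_t$. Put $D_C=\mathrm{Id}-\mathbb E_C$ and $\hat X=\frac1T\sum_t\mathbb E_{C(t)}X_t$.

Fix a deterministic $y\in\mathcal X$, and write $i=i_t$ and $C=C(t)$. Integrating $\phi(X_t^{(i)},y;z_i)$ over the examples in $C$ and the independent copy of $z_i$ gives $\mathbb E_C\Phi(X_t,y)$. So Jensen's inequality and Lemma A.2(b) yield

$$\Phi(\mathbb E_CX_t,y)\le\mathbb E_C\Phi(X_t,y)\le\mathbb E_C\,\phi(X_t,y;z_i)+4\eta N_i.$$

Multiply by $\eta$, apply Lemma A.2(a) and sum over $t$:

$$s\,\Phi(\hat X,y)\le\frac12\sum_t\mathbb E_{C(t)}\big[\|X_{t-1}\|^2-\|X_t\|^2\big]+\Big\langle y,\ X_T-\sum_jU_j\Big\rangle+4\sum_C\sigma_C^2,$$

where $U_j=D_{C_j}\sum_{t\in I_j}(X_t-X_{t-1})$.

This holds for every sample and every $y$, so we may maximize over $y$ before taking expectations. The expectation of the first sum telescopes and is at most zero. Moreover $s(\bar X-\hat X)=\sum_jU_j'$, where $U_j'=\eta D_{C_j}\sum_{t\in I_j}X_t$. Hence

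$$s\,\mathbb E\,\mathrm{Gap}(\bar X)\lesssim1+\sum_C\sigma_C^2+\mathbb E\Big\|\sum_jU_j\Big\|+\mathbb E\Big\|\sum_jU_j'\Big\|.\tag{C.4}$$

**Step 2: new and repeated clusters.** By Lemmas A.2(b) and A.3, $\mathbb E\|D_CX_t\|^2\le8\sigma_C^2$ for all $t$ and $C$. The sum defining $U_j$ telescopes. Thus both $U_j$ and $U_j'$ have root mean square norm $O(\lambda_j\sigma_{C_j})$.

Call a run *new* if no earlier run used its cluster. If run $j$ is new and $j'<j$, then $U_{j'}$ does not depend on the examples in $C_j$, while $\mathbb E_{C_j}U_j=0$. So the vectors $U_j$ of new runs are pairwise orthogonal in $L^2$, and the same holds for the $U_j'$. For the other runs we use the triangle inequality. Then (C.4) becomes

$$s\,\mathbb E\,\mathrm{Gap}(\bar X)\lesssim1+\sum_C\sigma_C^2+\Big(\sum_C\Lambda_C^2\sigma_C^2\Big)^{1/2}+\sum_{C:\,K_C\ge2}\Lambda_C\sigma_C.\tag{C.5}$$

**Step 3: averaging over the chain.** The chain spends at most $\Lambda_C/\eta$ steps in $C$, and $\Lambda_C$ is either 0 or at least 1. Given the runs and their clusters, the visit counts within $C$ are multinomial. The conditional mean of $\sigma_C^2$ is therefore at most

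$$\Lambda_C^2/s+\eta\Lambda_C\le2\Lambda_C^2/s.$$

Put $M_1=\mathbb E\sum_C\Lambda_C^4$ and $M_2=\mathbb E\sum_{C:K_C\ge2}\Lambda_C^4$. Since $\Lambda_C^2\le\Lambda_C^4$, averaging (C.5) gives

$$s\,\mathbb E\,\mathrm{Gap}(\bar X)\lesssim1+\frac{M_1}s+\sqrt{\frac{M_1}s}+\frac{M_2}{\sqrt s}.\tag{C.6}$$

By Hölder's inequality, $\Lambda_C^4\le K_C^3\sum_{j:C_j=C}\lambda_j^4$. Given the runs and $C_j$, the variable $K_{C_j}-1$ is binomial with mean at most $u=2Js^{-3/2}$. Hence

$$\mathbb E\big[K_{C_j}^3\mathbb I_{[K_{C_j}\ge2]}\,\big|\,\text{runs}\big]\lesssim u+u^3\lesssim s^{-1/2}(1+J/s)^3.$$

With $M_0=\mathbb E[(1+J/s)^3\sum_j\lambda_j^4]$, we conclude that $M_1\lesssim M_0$ and $M_2\lesssim M_0/\sqrt s$.

It remains to bound $M_0$. The variable $J-1$ is binomial with mean at most $s$, so $\mathbb E[J(1+J/s)^6]\lesssim s$. Given that a run starts at a particular time, its length is dominated by a geometric variable with mean $1/\eta$. So $\mathbb E\sum_j\lambda_j^8\lesssim\mathbb EJ\lesssim s$. Two applications of Cauchy–Schwarz give

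$$M_0\le\big(\mathbb E[J(1+J/s)^6]\big)^{1/2}\Big(\mathbb E\sum_j\lambda_j^8\Big)^{1/2}\lesssim s.$$

Every term on the right of (C.6) is therefore bounded by a universal constant, and $\mathcal E^s\lesssim1/s\lesssim n^{-2/5}$. The last assertion of the theorem follows from Theorem 4. ∎
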